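\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}[1]{\textbf{F#1}}
\newcommand{\lo}{\underline{x}}
\newcommand{\hi}{\overline{x}}

\begin{document}

\title{Load Balancing Congestion Games\\ with Many Nodes and Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When traffic is made of indivisible connections, a routing game may have many pure equilibria or none. Altman and Touati analysed the equilibria of a load balancing game with two identical nodes and linear costs. We treat any number $m$ of identical nodes, each the source of $N$ connections, that share a communication bus. The processing cost is convex and strictly increasing, and the bus cost is convex and nondecreasing. When each node routes its own connections, we prove that a pure equilibrium always exists, and we characterize the equilibria in which all nodes carry the same load. Under a bound on the curvature of the bus cost, met by every affine cost, we characterize all the remaining equilibria too. Every load is then within one connection of $N$, and the set of equilibria depends on the processing cost only through its two slopes at $N$. For linear costs, the slope threshold below which all loads are equal does not depend on $m$, while the largest number of equilibria is $3^{(1+o(1))m^2}$. We also find all equilibria when each connection is a player and forwarding has a positive cost.
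\end{abstract}

\section{Introduction}

How many equilibria does a routing game have, and do they inherit the symmetry of the network? The answer depends on how finely traffic can be divided. Altman and Touati~\cite{AT} compare four frameworks. In \F1 the players are infinitesimal, and in \F2 finitely many players split their traffic at will. In \F3, the congestion games of Rosenthal~\cite{Ros}, each player routes one indivisible connection. In the \emph{semi-splittable} framework \F4, also called integer-splittable, each player routes several.

The network of~\cite{AT} has two identical processing nodes joined by a link. Costs are linear, with slopes proportional to $b$ at the nodes and to $a$ on the link. The main result there is a classification of the pure equilibria in \F4. They are all symmetric if $a<2b$, and there are one or four of them if $a=2b$. If $a>2b$ there are one, two or three, according to explicit conditions on the number of connections. More general costs and topologies are left open.

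The splittable version of this game is studied in~\cite{AKH}, and for any number of identical nodes by Kameda and Pourtallier~\cite{KP}. Later work on the indivisible version replaces delays by losses~\cite{TPA,LWZ}. In general networks, \F4 games need not have a pure equilibrium~\cite{Ros2}. With convex costs they have one on parallel links~\cite{TT} and on polymatroids~\cite{HKP}. In these two classes, with affine costs, equilibria can be computed in polynomial time and are close to the splittable one~\cite{HT,Harks}. Our game belongs to neither class, since a local connection uses one resource and a forwarded connection uses two. Iimura and Watanabe~\cite{IW} give existence results for symmetric games whose strategies form an interval of integers, which is the case here only with two nodes.

In this paper we extend the classification of~\cite{AT} to any number of identical nodes on a shared bus, and to convex costs. We describe all equilibria with equal loads (Theorem~\ref{th:bal}). If the bus cost satisfies the curvature bound (C) below, in particular if it is affine, we describe all the other equilibria as well (Theorem~\ref{th:unbal}). The main step is to show that they have one rigid shape. We also prove, without (C), that a pure equilibrium always exists (Theorem~\ref{th:exist}). Examples show that the rigidity can fail without (C), and that existence can fail if the nodes have different demands.

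The classification tells which features of the two-node game persist. With linear costs, the threshold $a=2b$ for unequal loads is the same for every number $m$ of nodes. On the other hand, suppose that (C) holds, that $m\ge3$ and that the processing cost is strictly convex. Then loads can be unequal only if no node forwards more than one connection. Finally, the largest number of equilibria under linear costs, which is four for two nodes, grows like $3^{(1+o(1))m^2}$.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:F3} and~\ref{sec:F4} deal with \F3 and \F4, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Model and Notation}
\label{sec:model}

There are $m\ge2$ nodes, and $N\ge1$ connections originate at each of them. A connection is either processed at its source or forwarded to another node over a bus common to all nodes. We use the following notation.
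\begin{itemize}
\item $x_{ij}$ is the number of connections of node $i$ processed at node $j$. A \emph{profile} is a nonnegative integer matrix $x$ whose rows sum to $N$.
\item $L_j=\sum_i x_{ij}$ is the load of node $j$.
\item $y_i=N-x_{ii}$ is the number of connections forwarded by $i$, and $Y=\sum_i y_i$ is the \emph{bus load}.
\item $\lo_i$ and $\hi_i$ are the smallest and the largest of the $x_{ij}$ with $j\ne i$.
\end{itemize}

A connection processed at $j$ costs $h(L_j)$, plus $g(Y)$ if it was forwarded. Write $\Delta f(t)=f(t+1)-f(t)$. Throughout, $g$ and $h$ are nonnegative convex functions on the nonnegative integers, $g$ is nondecreasing and $h$ is strictly increasing. The slopes of $h$ at $N$ are
\[
p=\Delta h(N-1),\qquad q=\Delta h(N),\qquad 0<p\le q .
\]
By \emph{linear costs} we mean $g(t)=at$ and $h(t)=bt$ with $a,b>0$. Up to a common factor $1/N$, the model of~\cite{AT} is the case $m=2$ with linear costs. Equilibrium always means pure Nash equilibrium.

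The social cost is $\sum_j L_jh(L_j)+Yg(Y)$. By convexity its minimum is $mNh(N)$, attained when nothing is forwarded. The prices of anarchy (PoA) and of stability (PoS) are the largest and the smallest ratio of the social cost of an equilibrium to this minimum.

A profile is \emph{balanced} if $L_j=N$ for all $j$, that is, if each node receives as many connections as it forwards. For $m=2$ these are the symmetric profiles. Call $Y\in\{0,\dots,mN\}$ \emph{admissible} if $Y\neq1$ and, when $m=2$, $Y$ is even. The bus load of a balanced profile is clearly admissible. Put
\[
D=m(m-1),\qquad \kappa(Y)=\lfloor Y/m\rfloor,\qquad c(Y)=\lfloor Y/D\rfloor=\lfloor \kappa(Y)/(m-1)\rfloor .
\]
We write $\kappa$ and $c$ when the argument is $Y$.

\begin{lemma}\label{lem:even}
For every admissible $Y$ there is a balanced profile with bus load $Y$ and the following properties. Every $y_i$ is $\lfloor Y/m\rfloor$ or $\lceil Y/m\rceil$. Every off-diagonal entry is $\lfloor Y/D\rfloor$ or $\lceil Y/D\rceil$, except for one entry $c-1$ if $Y\equiv1\pmod D$ and one entry $c+2$ if $Y\equiv-1\pmod D$.
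\end{lemma}
See Appendix~\ref{ap:even} for the construction.

\section{The Non-Splittable Case (\F3 Framework)}
\label{sec:F3}

In this section each connection is a player and minimizes its own cost.

\begin{theorem}\label{th:F3}
Suppose $g(1)>0$. A profile is an equilibrium if and only if it is balanced and either $Y=0$ or $g(Y)\le q$.
\end{theorem}

\begin{proof}
In an equilibrium, a connection forwarded from $i$ to $j$ does not gain by returning, so $g(Y)+h(L_j)\le h(L_i+1)$. As $g(Y)>0$, this gives $L_j\le L_i$. Hence the set of nodes of maximal load receives no connection from outside, and its average load is at most $N$. The profile is therefore balanced, and the inequality above reads $g(Y)\le q$.

Conversely, in a balanced profile every move raises the processing cost of the mover by $q$. The only possible saving is $g(Y)$, for a forwarded connection that returns.
\end{proof}

For two nodes and linear costs this is the condition $x_{12}=x_{21}\le b/2a$ of~\cite{AT}. Together with Lemma~\ref{lem:even}, the theorem gives the efficiency of the game.

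\begin{corollary}
Suppose $g(1)>0$, and let $Y_0$ be the largest admissible $Y$ such that $Y=0$ or $g(Y)\le q$. Then $\mathrm{PoS}=1$ and $\mathrm{PoA}=1+Y_0\,g(Y_0)/(mNh(N))$.
\end{corollary}

\section{The Semi-Splittable Case (\F4 Framework)}
\label{sec:F4}

From now on the players are the nodes. Player $i$ chooses row $i$ of $x$ so as to minimize
\[
U_i(x)=\sum_j x_{ij}h(L_j)+y_i\,g(Y).
\]
The costs to a player of adding one connection to a node and to the bus are
\[
\mu(t,L)=h(L+1)+t\,\Delta h(L),\qquad \nu(t,Y)=g(Y+1)+t\,\Delta g(Y),
\]
where $t$ is the number of its own connections already there. In each argument, $\mu$ is strictly increasing and $\nu$ is nondecreasing. We shall often use
\begin{equation}\label{eq:mu}
\mu(t,N-1)=h(N)+tp,\qquad \mu(t,N)=h(N)+(t+1)q .
\end{equation}

The next lemma is the usual optimality criterion for separable convex allocation (see, e.g.,~\cite[Section~2]{HT}).

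\begin{lemma}\label{lem:local}
A profile is an equilibrium if and only if, for all $i$ and all $j,l\ne i$,
\begin{align}
x_{ij}>0,\ j\ne l\ &\Rightarrow\ \mu(x_{ij}-1,L_j-1)\le\mu(x_{il},L_l),\tag{E1}\\
x_{ii}>0\ &\Rightarrow\ \mu(x_{ii}-1,L_i-1)\le\mu(x_{il},L_l)+\nu(y_i,Y),\tag{E2}\\
x_{ij}>0\ &\Rightarrow\ \mu(x_{ij}-1,L_j-1)+\nu(y_i-1,Y-1)\le\mu(x_{ii},L_i).\tag{E3}
\end{align}
\end{lemma}

\begin{proof}
The conditions say that moving one connection is never profitable, so they are necessary. Conversely, fix the other rows. Since $y_i=N-x_{ii}$, we can write $U_i=\sum_j u_j(x_{ij})$ with each $u_j$ convex on $\{0,\dots,N\}$, the bus term being part of $u_i$. By (E1)--(E3) and convexity, every backward difference of a $u_j$ at $x_{ij}$ is at most every forward difference of a $u_l$ at $x_{il}$. Let $\lambda$ separate the two families. Then each $x_{ij}$ minimizes $u_j(t)-\lambda t$. As the row sum is fixed, row $i$ is a best response.
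\end{proof}

The bus loads of the equilibria that we describe are governed by two nondecreasing sequences,
\begin{align*}
\varphi(Y)&=\nu(\kappa,Y)+(c+1)q-(N-\kappa-1)p,\\
\psi(Y)&=\nu(\kappa,Y)+cp-(N-\kappa)q .
\end{align*}
We set $\psi(-1)=-\infty$. For $0\le Y\le mN$,
\begin{equation}\label{eq:gap}
\varphi(Y)-\psi(Y)=p+q+(N-\kappa+c)(q-p)\ \ge\ p+q .
\end{equation}

\subsection{Balanced equilibria}

\begin{theorem}\label{th:bal}
A balanced profile is an equilibrium if and only if every row $i$ satisfies
\begin{align}
(\hi_i-1)p&\le(\lo_i+1)q,\tag{B1}\\
(N-y_i-1)p&\le(\lo_i+1)q+\nu(y_i,Y),\tag{B2}\\
(\hi_i-1)p+\nu(y_i-1,Y-1)&\le(N-y_i+1)q\qquad\text{if }y_i>0.\tag{B3}
\end{align}
A balanced equilibrium with bus load $Y$ exists if and only if $Y$ is admissible and
\begin{equation}\label{eq:win}
\psi(Y-1)\le0\le\varphi(Y),
\end{equation}
with moreover $\varphi(Y)\ge q$ if $Y\equiv1\pmod D$, and $\psi(Y-1)\le-p$ if $Y\equiv-1\pmod D$.
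\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:local} rewritten with~\eqref{eq:mu}. Note that (B1) is automatic when $\hi_i=\lo_i$, and (B2) when $y_i=N$.

Condition (B2) becomes weaker as $y_i$ and $\lo_i$ grow. At $(y_i,\lo_i)=(\kappa,c)$ it reads $\varphi(Y)\ge0$, and at $(\kappa,c-1)$ it reads $\varphi(Y)\ge q$. Condition (B3) becomes stronger as $y_i$ and $\hi_i$ grow. At $(y_i,\hi_i)=(\lceil Y/m\rceil,\lceil Y/D\rceil)$ it reads $\psi(Y-1)\le0$, and with $\hi_i$ larger by one it reads $\psi(Y-1)\le-p$. Finally, (B1) holds whenever $\hi_i-\lo_i\le2$. So the stated conditions make the profile of Lemma~\ref{lem:even} an equilibrium.

Conversely, take a balanced equilibrium. A row with the smallest $y_i$ has $y_i\le\kappa$ and $\lo_i\le c$. A row with the largest $y_i$ has $y_i\ge\lceil Y/m\rceil$ and $\hi_i\ge\lceil Y/D\rceil$. This gives~\eqref{eq:win}.

Let $Y\equiv1\pmod D$, so that $\kappa=(m-1)c$ and $Y=m\kappa+1$. We need a row with $y_i\le\kappa$ and $\lo_i\le c-1$. Any row with $y_i<\kappa$ will do. If there is none, one node forwards $\kappa+1$ connections and the others forward $\kappa$. That node receives more than $(m-1)c$ connections. Some other row thus has an off-diagonal entry above $c$, and hence also one below $c$.

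Let $Y\equiv-1\pmod D$, so that $\kappa+1=(m-1)(c+1)$ and $Y=m(\kappa+1)-1$. We need a row with $y_i\ge\kappa+1$ and $\hi_i\ge c+2$. Any row with $y_i>\kappa+1$ will do. If there is none, one node forwards and receives $\kappa$ connections, and the others forward $\kappa+1$. Some other row thus has an off-diagonal entry below $c+1$, and hence also one above $c+1$.
\end{proof}

\subsection{Unbalanced equilibria}

Call a profile with bus load $Y$ \emph{tilted} if the following three conditions hold.
\begin{enumerate}
\item The nodes are partitioned into nonempty sets $J$ and $K$, with loads $N+1$ and $N-1$ respectively, and a possibly empty set $M$, with load $N$.
\item Each node $i$ has $y_i\in\{\kappa,\kappa+1\}$ and a \emph{level} $c_i\in\{c,c+1\}$. On $J$ we have $(y_i,c_i)=(\kappa,c)$, and on $K$ we have $(y_i,c_i)=(\kappa+1,c+1)$.
\item For $l\ne i$, we have $x_{il}=c_i$ if $l\in J\cup K$, and $|x_{il}-c_i|\le1$ if $l\in M$.
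\end{enumerate}
The definition does not involve the costs. The simplest example has $Y=cD+1$ and
\begin{equation}\label{eq:simple}
x_{12}=c+1,\qquad x_{il}=c\ \text{ for all other } i\ne l .
\end{equation}
Our curvature bound is
\begin{equation}
N\bigl(\Delta g(Y)-\Delta g(Y-1)\bigr)<q\qquad\text{for }1\le Y\le mN.\tag{C}
\end{equation}
It holds for every affine $g$, whatever $h$ is.

\begin{theorem}\label{th:unbal}
A tilted profile with bus load $Y$ is an equilibrium if
\begin{equation}\label{eq:win2}
\varphi(Y-1)\le0\le\psi(Y)
\end{equation}
and
\begin{equation}\label{eq:cases}
m=2\quad\text{or}\quad p=q\quad\text{or}\quad Y<m .
\end{equation}
If (C) holds, there are no other unbalanced equilibria.
\end{theorem}

The proof occupies Appendices~\ref{ap:suff} to~\ref{ap:nec}. By~\eqref{eq:gap}, a solution of~\eqref{eq:win2} must be the first integer at which $\varphi$ is positive, so all these equilibria have the same bus load. Under (C), Theorems~\ref{th:bal} and~\ref{th:unbal} describe the whole set of equilibria, and they involve $h$ only through $p$ and $q$.

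Without (C), the same argument still bounds the imbalance (Appendix~\ref{ap:spread}).

\begin{proposition}\label{pr:spread}
If $g$ is strictly increasing, then in every equilibrium with $Y\ge1$ any two loads differ by at most
\[
4+2N\,\frac{\Delta g(Y)-\Delta g(Y-1)}{\Delta g(Y-1)} .
\]
\end{proposition}

Some control of the curvature of $g$ is needed in both statements.

\begin{example}
Let $m=2$, $N=4s$, $h(t)=t$ and $g(t)=6s\max(0,t-s)$. Take $x_{12}=s$ and $x_{21}=0$. For player~1, (E3) reads $6s-1\le6s+1$ and (E2) reads $6s-1\le 6s+1+\nu(s,s)$. For player~2, (E2) reads $9s-1\le9s+1$. This is an equilibrium whose loads differ by $N/2$.
\end{example}

\subsection{Existence}

We look for the first sign change along nearly symmetric profiles, an idea familiar from one-dimensional symmetric games~\cite{IW}.

\begin{theorem}\label{th:exist}
For all $m$, $N$, $g$ and $h$ as in Section~\ref{sec:model}, the game has an equilibrium. One with bus load $Y^*$ or $Y^*+1$ is given by Lemma~\ref{lem:even} or by~\eqref{eq:simple}, where $Y^*=\min\{Y\ge0:\varphi(Y)\ge0\}$.
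\end{theorem}

\begin{proof}
We have $Y^*\le m(N-1)$, since $\varphi$ is positive there. By~\eqref{eq:gap}, $\psi(Y^*-1)<-p$. If $Y^*\not\equiv1\pmod D$, then $Y^*$ is admissible and Theorem~\ref{th:bal} applies to it.

Let $Y^*\equiv1\pmod D$. Then $Y^*+1$ is admissible and is not congruent to $\pm1$. If $\psi(Y^*)\le0$, Theorem~\ref{th:bal} applies to $Y^*+1$. If $\psi(Y^*)>0$, then $\varphi(Y^*)>q$ by~\eqref{eq:gap}, and Theorem~\ref{th:bal} applies to $Y^*$ unless $m=2$ or $Y^*=1$. In these last two cases $Y^*$ satisfies~\eqref{eq:win2} and~\eqref{eq:cases}. The profile~\eqref{eq:simple} is then an equilibrium by the first part of Theorem~\ref{th:unbal}, which does not use (C).
\end{proof}

Bisection finds $Y^*$ with $O(\log(mN))$ evaluations of the costs. The theorem does not extend to unequal demands, even on the network of~\cite{AT}.

\begin{example}
Let two nodes have $10$ and $5$ connections, with $h(t)=25t$ and $g(t)=6t^2$. Put $u=x_{12}$, $v=x_{21}$ and $Y=u+v$. Forwarding one more connection changes the cost of player~1 or~2 by
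\begin{align*}
d_1(u,v)&=6(Y+1)^2+6u(2Y+1)+25(4u-2v-13),\\
d_2(u,v)&=6(Y+1)^2+6v(2Y+1)+25(4v-2u+2).
\end{align*}
Each $d_i$ increases with the player's own variable. We have $d_1(1,v)=6v^2-14v-183<0$ for $0\le v\le5$, $d_1(2,v)=6v^2+10v-11$ and $d_1(3,0)>0$. The best response of player~1 is thus $u=3$ if $v=0$, and $u=2$ if $v\ge1$. But $d_2(3,0)=-4$ and $d_2(2,0)=4$, so player~2 answers $u=3$ with $v\ge1$ and $u=2$ with $v=0$. There is no equilibrium.
\end{example}

\subsection{Case $m=2$}

Write a profile as $(x_{12},x_{21})$. There is only one balanced profile for each admissible $Y$, so Theorems~\ref{th:bal} and~\ref{th:unbal} take the following form.

\begin{corollary}
Let $m=2$ and assume (C). The equilibria are the profiles $(k,k)$ with $\psi(2k-1)\le0\le\varphi(2k)$, and the profiles $(k,k+1)$ and $(k+1,k)$ with $\varphi(2k)\le0\le\psi(2k+1)$.
\end{corollary}

For linear costs, $\varphi(2k)=(3a+2b)k+a+2b-bN$ and $\psi(2k+1)=(3a+2b)k+2a-bN$. With $(\alpha,\beta,\gamma)=(a+2b,\,2a,\,b)/(3a+2b)$, the two conditions become
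\[
|N\gamma-k|\le\alpha\qquad\text{and}\qquad \alpha\le N\gamma-k\le\beta .
\]
These give the three regimes and the modes found in~\cite{AT}. The bound of four equilibria does not survive nonlinear processing costs: if $g(t)=t$, $p=1$ and $q=4N$, all $N+1$ profiles $(k,k)$ are equilibria.

\subsection{Case $m\ge3$}

The threshold of~\cite{AT} holds for any number of nodes.

\begin{corollary}\label{cor:thr}
If $g$ is affine with slope $a<p+q$, every equilibrium is balanced. For linear costs this condition is $a<2b$. It is sharp for every $m\geq 2$: if $a=2b$ and $N\equiv4\pmod{2m^2+m-2}$, there is an unbalanced equilibrium.
\end{corollary}

\begin{proof}
The bus load $Y$ of a tilted profile is not a multiple of $m$, so $\kappa$ and $c$ take the same values at $Y-1$ and at $Y$. Hence $\varphi(Y-1)=\varphi(Y)-a\ge\psi(Y)+p+q-a$, and~\eqref{eq:win2} forces $a\ge p+q$. For linear costs with $a=2b$ we find
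\[
\varphi(cD)=\psi(cD+1)=b\bigl((2m^2+m-2)c+4-N\bigr).
\]
When this vanishes, \eqref{eq:simple} is an equilibrium.
\end{proof}

With three or more nodes, any curvature of $h$ at $N$ leaves very little room for imbalance.

\begin{corollary}\label{cor:strict}
Let $m\ge3$ and $p<q$, and assume (C). In an unbalanced equilibrium, the forwarded connections form a single arc $k\to j$ together with node-disjoint directed cycles, possibly none, on the other nodes. If $g(m)<Nq$, every equilibrium is balanced.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:unbal} the profile is tilted and $Y<m$, so $\kappa=c=0$. For $j\in J$ we get $N+1=L_j=N+\sum_{i\ne j}c_i$. Thus $K$ is a single node $k$, all other levels are zero, and $J=\{j\}$. Node $j$ forwards nothing and node $k$ forwards one connection, to $j$. Each node of $M$ forwards at most one connection, within $M$, and receives as many. Finally, $0\le\psi(Y)=g(Y+1)-Nq\le g(m)-Nq$.
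\end{proof}

Although the loads are so constrained, the equilibria can be very numerous.

\begin{theorem}\label{th:count}
With linear costs, there are at most $3^{m^2+O(m)}$ equilibria. For all $a,b>0$ and all $m$, some $N$ gives at least $3^{m^2-O(m\log m)}$ equilibria. The implied constants are absolute.
\end{theorem}
This is proved in Appendix~\ref{ap:count}.

\subsection{Efficiency and limit case}

The social cost of a balanced profile is $1+Yg(Y)/(mNh(N))$ times the optimum. Whenever all equilibria are balanced, as in Corollaries~\ref{cor:thr} and~\ref{cor:strict}, the PoA and the PoS are the values of this expression at the largest and the smallest $Y$ allowed by Theorem~\ref{th:bal}.

Now fix $m$ and let $g(t)=G(t/N)$ and $h(t)=H(t/N)$. Here $G$ and $H$ are nonnegative, convex and continuously differentiable on $[0,\infty)$, with $G$ nondecreasing and $H$ strictly increasing. Put
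\[
F(f)=G(mf)+fG'(mf)-\Bigl(1-\frac{mf}{m-1}\Bigr)H'(1),\qquad f^*=\min\{f\in[0,1]:F(f)\ge0\}.
\]
The function $F$ is continuous and strictly increasing, with $F(1)>0$. It is the marginal cost of forwarding at a symmetric profile of the splittable game (cf.~\cite{KP}).

\begin{corollary}
Suppose (C) holds for all large $N$. As $N\to\infty$, the forwarded fraction $Y/(mN)$ tends to $f^*$ along every sequence of equilibria. Both the PoA and the PoS tend to $1+f^*G(mf^*)/H(1)$.
\end{corollary}

\begin{proof}
Both $\varphi(Y)$ and $\psi(Y)$ equal $F(Y/(mN))+o(1)$, uniformly for $0\le Y\le mN$. Every equilibrium satisfies~\eqref{eq:win}, because~\eqref{eq:win2} implies it. A limit point $f$ of $Y/(mN)$ therefore has $F(f)\ge0$, and $F(f)\le0$ if $f>0$. Hence $f=f^*$. Since all loads are within one of $N$, the social cost divided by $mN$ tends to $H(1)+f^*G(mf^*)$.
\end{proof}

For two nodes and linear costs we recover the fraction $f^*=b/(3a+2b)$ of~\cite{AT}.

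\section{Conclusions}
\label{sec:concl}

We have extended the analysis of the load balancing game with indivisible connections to any number of identical nodes on a shared bus, and to convex costs. In the semi-splittable framework an equilibrium always exists, and under (C) every equilibrium is balanced or tilted, with explicit conditions for each kind. Two questions remain. When (C) fails, we bound the imbalance for strictly increasing $g$ but do not list the unbalanced equilibria. When $m\ge3$ and $p=q$, we have not determined all the bus loads that tilted profiles can have, a purely combinatorial question.

\appendix

\subsection{Proof of Lemma~\ref{lem:even}.}
\label{ap:even}

Write $Y=cD+n$ and $n=tm+s$, with $0\le t\le m-2$ and $0\le s<m$. It suffices to give the off-diagonal entries, since $y_i\le\lceil Y/m\rceil\le N$ makes the diagonal nonnegative.

Suppose $n\notin\{1,D-1\}$. We construct a simple loopless digraph with $n$ arcs in which every node has equal in- and out-degree, either $t$ or $t+1$. Adding $c$ to the off-diagonal entries of its adjacency matrix gives the profile. The complete digraph on $\mathbb Z_m$ is the disjoint union of the $m-1$ \emph{shifts} $\{i\to i+d: i\in\mathbb Z_m\}$, $d\ne0$.
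\begin{itemize}
\item If $s=0$, take $t$ shifts.
\item If $s\ge2$ and $t\le m-3$, take the cycle $1\to2\to\dots\to s\to1$, which meets at most two shifts, and add $t$ other shifts.
\item Otherwise, either $s=1$ and $t\ge1$, or $t=m-2$ and $1\le s\le m-2$. Then $D-n=(m-2-t)m+(m-s)$ falls under the previous case. Take the complement of that digraph.
\end{itemize}

If $n\in\{1,D-1\}$, admissibility gives $m\ge3$, and $c\ge1$ when $n=1$. For $n=1$, take $x_{12}=x_{31}=c+1$, $x_{32}=c-1$ and all other off-diagonal entries equal to $c$. For $n=D-1$, take $x_{12}=x_{31}=c$, $x_{32}=c+2$ and all others equal to $c+1$. \qed

\subsection{Proof of Theorem~\ref{th:unbal}: sufficiency.}
\label{ap:suff}

Let $x$ be tilted and satisfy~\eqref{eq:win2} and~\eqref{eq:cases}. Since $m$ does not divide $Y$, condition~\eqref{eq:win2} is the pair of inequalities
\begin{align}
(N-\kappa)q&\le cp+\nu(\kappa,Y),\label{eq:up}\\
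(c+1)q+\nu(\kappa,Y-1)&\le(N-\kappa-1)p.\label{eq:down}
\end{align}
Fix a player $i$. Call $\mu(x_{il}-1,L_l-1)-h(N)$ its \emph{saving} at node $l$, defined when $x_{il}>0$, and call $\mu(x_{il},L_l)-h(N)$ its \emph{price} at $l$. By~\eqref{eq:mu} and the monotonicity of $\mu$, they satisfy the following bounds.
\[
\begin{array}{l|c|c}
 &\text{saving at most}&\text{price at least}\\ \hline
l\in J\setminus\{i\}& c_iq& c_iq\\
l\in M\setminus\{i\}& c_ip& c_iq\\
l\in K\setminus\{i\}& c_ip& c_ip\\
l=i&(N-\kappa)q&(N-\kappa-1)p
\end{array}
\]
As $c_i\ge c$ and $y_i\ge\kappa$, (E2) follows from~\eqref{eq:up}. As $c_i\le c+1$ and $y_i\le\kappa+1$, (E3) follows from~\eqref{eq:down}.

The table also gives (E1), except for a move from some $j\in J$ to some $k\in K$, with $i\notin\{j,k\}$ and $c_ip<c_iq$. There is no such move if $m=2$ or $p=q$. If $Y<m$, then $\kappa=c=0$ and $N+1=L_j=N+\sum_{l\ne j}c_l$. Since $c_k=1$, this gives $c_i=0$, and again there is no such move. \qed

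\subsection{The extreme loads, and proof of Proposition~\ref{pr:spread}.}
\label{ap:spread}

Let $x$ be an unbalanced equilibrium, so that $Y\ge1$. We do not assume (C) in this subsection. Since $\mu$ is strictly increasing in each argument, (E1) implies for distinct $i,j,l$ that
\begin{equation}\label{eq:comp}
L_j\ge L_l+1\ \Rightarrow\ x_{il}\ge x_{ij}-1,\qquad\qquad L_j\ge L_l+2\ \Rightarrow\ x_{il}\ge x_{ij}.
\end{equation}
Let $J$ and $K$ be the sets of nodes of maximal and of minimal load, and let $M$ be the set of the other nodes. The maximal load is at least $N+1$ and the minimal load is at most $N-1$, so their difference $\delta$ is at least $2$. For $(j,k)\in J\times K$ put
\[
e_{jk}=y_k-y_j,\qquad \sigma_{jk}=\sum_{i\ne j,k}(x_{ik}-x_{ij}).
\]
Every term of $\sigma_{jk}$ is nonnegative by~\eqref{eq:comp}. Expanding $\delta=L_j-L_k$ gives
\begin{equation}\label{eq:id}
\delta+\sigma_{jk}=x_{jj}+x_{kj}-x_{jk}-x_{kk}=e_{jk}+x_{kj}-x_{jk}.
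\end{equation}

\begin{lemma}\label{lem:two}
If $e_{jk}\ge1$, then $\nu(y_j,Y)-\nu(y_k-1,Y-1)\ge q$.
\end{lemma}

\begin{proof}
Put $P=\Delta h(L_j-1)$ and $Q=\Delta h(L_k)$, so that $Q\le q\le P$. Since $y_j<y_k\le N$, we have $x_{jj}>0$, and
\[
\mu(x_{jj}-1,L_j-1)=h(L_j-1)+x_{jj}P\ge h(L_k)+Q+x_{jj}P .
\]
Condition (E2) for player $j$ and node $k$ therefore gives
\[
x_{jj}P\le x_{jk}Q+\nu(y_j,Y).
\]
Next, there is a node $l\ne k$ with $x_{kl}>0$ and $\mu(x_{kl}-1,L_l-1)\ge h(L_k)+x_{kj}P$. If $x_{kj}>0$, take $l=j$. Otherwise take any node to which $k$ forwards, and use $L_l\ge L_k$. Condition (E3) for player $k$ gives
\[
x_{kj}P+\nu(y_k-1,Y-1)\le(x_{kk}+1)Q .
\]
Adding the last two displays and using $Q\le P$ and~\eqref{eq:id}, we obtain
\[
\nu(y_j,Y)-\nu(y_k-1,Y-1)\ge(\delta+\sigma_{jk}-1)P\ge q.\qedhere
\]
\end{proof}

Let $A=\max x_{kj}$ and $B=\min x_{jk}$, both taken over $(j,k)\in J\times K$.

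\begin{lemma}\label{lem:rigid}
Let $E$ be a real number with $1\le E<\delta$ and $e_{jk}\le E$ for all $(j,k)\in J\times K$. Then, for all such pairs,
\begin{equation}\label{eq:chain}
\delta-e_{jk}+\sigma_{jk}=x_{kj}-x_{jk}\le A-B\le E .
\end{equation}
In particular $\delta\le2E$.
\end{lemma}

\begin{proof}
Only the last inequality of~\eqref{eq:chain} needs proof. By~\eqref{eq:id} and $\delta>E$, every pair has $x_{kj}\ge x_{jk}+1$. Choose a row $k\in K$ in which $A$ is attained and a row $j\in J$ in which $B$ is attained.

In row $k$, one entry on $J$ equals $A$ and the others on $J$ are at least $B+1$. By~\eqref{eq:comp}, the entries on $K\setminus\{k\}$ are at least $A$, and those on $M$ are at least $A-1$.

In row $j$, one entry on $K$ equals $B$ and the others on $K$ are at most $A-1$. By~\eqref{eq:comp}, the entries on $J\setminus\{j\}$ are at most $B$, and those on $M$ are at most $B+1$.

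Subtracting the two sums,
\[
E\ge y_k-y_j\ge(A-B)+(|J|-1)+(|K|-1)+|M|(A-B-2).
\]
If $A-B\ge2$, this gives $A-B\le E$. Otherwise $A-B\le1\le E$.
\end{proof}

For integers $0\le y<y'\le N$, the definition of $\nu$ gives
\begin{align}
\nu(y,Y)-\nu(y',Y-1)&=(y+1)\Delta g(Y)-y'\Delta g(Y-1)\notag\\
&\le N\bigl(\Delta g(Y)-\Delta g(Y-1)\bigr)-(y'-y-1)\Delta g(Y-1).\label{eq:nu}
\end{align}

\begin{proof}[Proof of Proposition~\ref{pr:spread}]
We may assume that the equilibrium is unbalanced. Let $E=2+N(\Delta g(Y)-\Delta g(Y-1))/\Delta g(Y-1)$. If $e_{jk}\ge2$, then Lemma~\ref{lem:two} and~\eqref{eq:nu}, with $y=y_j$ and $y'=y_k-1$, give $e_{jk}\le E$. So $e_{jk}\le E$ for all pairs. Either $\delta\le E$, or Lemma~\ref{lem:rigid} gives $\delta\le2E$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:unbal}: necessity.}
\label{ap:nec}

We keep the notation of Appendix~\ref{ap:spread} and assume (C). By~\eqref{eq:nu},
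\begin{equation}\label{eq:C}
\nu(y,Y)-\nu(y',Y-1)<q\qquad\text{whenever }0\le y<y'\le N .
\end{equation}

\emph{Step 1: the nodes of $J$ and $K$.}
Lemma~\ref{lem:two} and~\eqref{eq:C} show that $e_{jk}\le1$ for all pairs. Apply Lemma~\ref{lem:rigid} with $E=1$. The left side of~\eqref{eq:chain} is at least $1$, so equality holds throughout. Thus, for all pairs,
\[
\delta=2,\qquad e_{jk}=1,\qquad\sigma_{jk}=0,\qquad x_{jk}=B,\qquad x_{kj}=B+1 .
\]
The loads on $J$, $K$ and $M$ are therefore $N+1$, $N-1$ and $N$, and $|J|=|K|$.

For the rest of the proof, let $c$ denote $B$ and let $\kappa$ denote the common value of $y_j$ on $J$. Step~3 will show that these are $c(Y)$ and $\kappa(Y)$. All terms of every $\sigma_{jk}$ vanish, so each row $i$ takes a single value $c_i$ on $(J\cup K)\setminus\{i\}$. This value is $c$ for $i\in J$ and $c+1$ for $i\in K$. For $l\in M$, \eqref{eq:comp} gives
\begin{equation}\label{eq:mid}
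x_{kl}\ge c\quad(k\in K),\qquad x_{jl}\le c+1\quad(j\in J),\qquad |x_{il}-c_i|\le1\quad(i\in M\setminus\{l\}).
\end{equation}
Summing a row of $K$ gives $\kappa+1\ge(m-1)c+1$, and summing a row of $J$ gives $\kappa\le(m-1)c+m-2$. Hence
\begin{equation}\label{eq:kc}
(m-1)c\le\kappa<(m-1)(c+1).
\end{equation}
By~\eqref{eq:mu}, condition (E2) for a player of $J$ and a node of $K$ is~\eqref{eq:up}. Condition (E3) for a player of $K$ and a node of $J$ is~\eqref{eq:down}.

\emph{Step 2: if $m\ge3$ and $p<q$, then $\kappa=c=0$.}
Take $(j,k)\in J\times K$ and $i\notin\{j,k\}$. If $c_i>0$, condition (E1) for a move of player $i$ from $j$ to $k$ reads $c_iq\le c_ip$, which is false. So $c_i=0$ for all such $i$. Then $N+1=L_j=(N-\kappa)+(c+1)$, that is, $\kappa=c$. As $\kappa\ge2c$ by~\eqref{eq:kc}, both vanish.

\emph{Step 3: the nodes of $M$.}
Let $i\in M$, so that $m\ge3$. At least two off-diagonal entries of row $i$ equal $c_i$, so~\eqref{eq:mid} gives $|y_i-(m-1)c_i|\le m-3$. With~\eqref{eq:kc} we get
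\begin{equation}\label{eq:lev}
y_i\ge\kappa\ \Rightarrow\ c_i\ge c,\qquad\qquad y_i\le\kappa+1\ \Rightarrow\ c_i\le c+1 .
\end{equation}

Suppose $y_i\ge\kappa+2$. There is a node $l\ne i$ with $x_{il}>0$ and $\mu(x_{il}-1,L_l-1)\ge h(N)+c_iq$. If $c_i>0$, take $l\in J$. If $c_i=0$, take any node to which $i$ forwards, necessarily in $M$. By (E3) and~\eqref{eq:lev},
\[
\nu(y_i-1,Y-1)\le(N-y_i+1-c_i)q\le(N-\kappa-c-1)q .
\]
But $\nu(\kappa,Y)\ge(N-\kappa-c)q$ by~\eqref{eq:up}. Since $\kappa<y_i-1$, this contradicts~\eqref{eq:C}.

Suppose $y_i\le\kappa-1$. Then $\kappa\ge1$, so $p=q$ by Step~2. Condition (E2) for player $i$ and a node of $K$ gives, with~\eqref{eq:lev},
\[
\nu(y_i,Y)\ge(N-y_i-1-c_i)q\ge(N-\kappa-c-1)q .
\]
But $\nu(\kappa,Y-1)\le(N-\kappa-c-2)q$ by~\eqref{eq:down}. This again contradicts~\eqref{eq:C}.

Hence $y_i\in\{\kappa,\kappa+1\}$ and $c_i\in\{c,c+1\}$ for every node. As $J$ and $K$ are nonempty, $m\kappa<Y<m(\kappa+1)$. With~\eqref{eq:kc}, it follows that $\kappa=\kappa(Y)=\kappa(Y-1)$ and $c=c(Y)=c(Y-1)$. So~\eqref{eq:up} and~\eqref{eq:down} give~\eqref{eq:win2}, and Step~2 gives~\eqref{eq:cases}.

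\emph{Step 4: the remaining entries.}
In view of~\eqref{eq:mid}, the profile is tilted once we show that $x_{kl}\le c+2$ and $x_{jl}\ge c-1$ for $k\in K$, $j\in J$ and $l\in M$. If $\kappa=0$, then $c=0$ and $y_k=1$, and both bounds are clear. Otherwise $p=q$ by Step~2. By (E1) and~\eqref{eq:mu}, two entries of row $k$, or of row $j$, in columns of $M$ then differ by at most $2$.

If $x_{kl}\ge c+3$, all off-diagonal entries of row $k$ are at least $c+1$, and $\kappa+1>(m-1)(c+1)$. If $x_{jl}\le c-2$, all off-diagonal entries of row $j$ are at most $c$, and $\kappa<(m-1)c$. Both conclusions contradict~\eqref{eq:kc}. \qed

\subsection{Proof of Theorem~\ref{th:count}.}
\label{ap:count}

Put $R=bN-aY$. For linear costs, (B1)--(B3) become
\begin{equation}\label{eq:lin}
\hi_i-\lo_i\le2,\qquad (a+b)y_i+b\,\lo_i\ge R-a-2b,\qquad (a+b)y_i+b\,\hi_i\le R+a+2b,
\end{equation}
the last inequality being required only when $y_i>0$.

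\emph{Upper bound.}
Here $\varphi=\psi+2b$ and $\psi(Y+m)\ge\psi(Y)+b$, so at most $3m+1$ values of $Y$ satisfy~\eqref{eq:win}. Fix one of them. Since $\lo_i\le y_i/(m-1)\le\hi_i$, \eqref{eq:lin} confines a positive $y_i$ to an interval of length $2(a+2b)/(a+b+\frac b{m-1})<4$. Given $y_i$, there are at most $3$ choices for $\lo_i$, and then at most $3^{m-1}$ for the row. Counting also the row with $y_i=0$, there are at most $(3m+1)(13\cdot3^{m-1})^m$ balanced equilibria.

The unbalanced equilibria are tilted and share one bus load. Choosing the partition, the levels and the entries shows that there are at most $3^m\,2^m\,3^{m(m-1)}$ of them.

\emph{Lower bound.}
Let $n=\lfloor m/2\rfloor$. There are $3^{n(n-1)}$ matrices of size $n\times n$ with zero diagonal and entries in $\{-1,0,1\}$. By the pigeonhole principle, some family of at least $3^{n(n-1)}(2n)^{-2n}$ of them shares one vector of row sums and one vector of column sums. For any $A_1,\dots,A_4$ in this family, put
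\[
\varepsilon=\begin{pmatrix}A_1&-A_2\\-A_3&A_4\end{pmatrix},
\]
padded with a zero row and a zero column if $m$ is odd. All row and column sums of $\varepsilon$ vanish, and so does its diagonal.

Let $N$ be an integer nearest to $\bigl(aD+(a+b)(m-1)+b\bigr)/b$, so that $N\ge m$. The entries $x_{ij}=1+\varepsilon_{ij}$, $i\ne j$, define a balanced profile with $y_i=m-1$, $Y=D$ and $0\le\lo_i\le\hi_i\le2$. By the choice of $N$ we have $|R-(a+b)y_i-b|\le b/2$, so~\eqref{eq:lin} holds. This gives at least $3^{4n(n-1)}(2n)^{-8n}=3^{m^2-O(m\log m)}$ distinct equilibria. \qed

\end{document}
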